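\documentclass[11pt]{amsart}

\usepackage[margin=0.85in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\vf}{vf}
\DeclareMathOperator{\pw}{pw}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

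\title[Face numbers with $0/1$ and finite-variance entries]{Face numbers of random polytopes with linearly many vertices:\\ $0/1$ and general finite-variance entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P_m\subset\R^m$ be the convex hull of $N_m$ points whose coordinates are independent copies of a real random variable $\xi$, where $N_m/m\to\gamma>1$. Assume only that $0<\Var(\xi)<\infty$. For $k_m\le m$ with $k_m/m\to\theta\in(0,1]$, we prove that the number of $(k_m-1)$-dimensional faces satisfies
\[
\frac1m\log f_{k_m-1}(P_m)\xrightarrow{\Pp}\Psi(\gamma,\theta),
\]
where $\Psi$ is explicit and does not depend on the law of $\xi$. Atoms are allowed, so the theorem covers random $0/1$-polytopes, which need not be simplicial. For instance, with high probability the convex hull of $2m$ random vertices of the cube has $(2.44\ldots+o(1))^m$ facets. If in addition $\xi$ has a bounded density, we show that the vertex--facet distance and the pyramidal width of $P_m$, which enter the convergence bounds for Frank--Wolfe methods, both equal $\exp\{-\Psi(\gamma,1)m+o_{\Pp}(m)\}$. The main tools are a Gaussian face bound that survives the addition of $o(m)$ arbitrary deterministic coordinates and a deterministic lemma that rounds approximate faces to true ones.
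\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\R^{N\times m}$ have rows $a_1,\dots,a_N$, and put
\[
P:=\conv\{a_1,\dots,a_N\}\subset\R^m .
\]
We write $f_j(P)$ for the number of $j$-dimensional faces of $P$. This paper determines the exponential growth of these numbers when the entries of $A$ are i.i.d.\ and $N/m\to\gamma>1$.

One motivation comes from conditioning. The matrix $A$ has $\exp\{h(\gamma)m+o(m)\}$ square row submatrices, where
\[
h(\gamma):=\gamma\log\gamma-(\gamma-1)\log(\gamma-1),
\]
and the smallest of their least singular values is the reciprocal of this number on the exponential scale. Shmalo \cite{Sh} proved this for Gaussian entries, and Yang, Wen and Shmalo \cite{YWS} for subgaussian entries with a bounded density; see also \cite{WHY}. Rademacher and Shu \cite{RS} had studied the question as a simplified model for the conditioning of $P$. In the polytope problem only the row sets that form facets matter. That family is itself random, and its typical size has to be found first.

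Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. The function
\[
U(t):=\Phi(t)+\frac{\varphi(t)}t\qquad(t>0)
\]
has derivative $-\varphi(t)/t^2$ and decreases from $\infty$ to $1$. For $\gamma>1$ and $0<\theta\le1$, define
\begin{equation}\label{eq:Psi}
\Psi(\gamma,\theta):=\inf_{0<s\le t}\Bigl\{\gamma\log U(t)-\theta\log\bigl(U(s)-1\bigr)+\log\frac ts\Bigr\}.
\end{equation}
Since $s(U(s)-1)$ increases to $(2\pi)^{-1/2}$ as $s\downarrow0$,
\begin{equation}\label{eq:Psi-one}
\Psi(\gamma,1)=\min_{t>0}\bigl\{\gamma\log U(t)+\log(t\sqrt{2\pi})\bigr\}
=h(\gamma)+\max_{t\in\R}\Bigl\{(\gamma-1)\log\Phi(t)-\frac{t^2}2\Bigr\}.
\end{equation}
Both extrema are attained where $t\Phi(t)=(\gamma-1)\varphi(t)$. The value is positive, because $U(t)>1$ and $t\,U(t)\sqrt{2\pi}\ge1$.

\begin{theorem}[Face numbers under finite variance]\label{thm:main}
Let $\xi$ be a real random variable with $0<\Var(\xi)<\infty$. Let $P_m$ be the convex hull of the rows of an $N_m\times m$ matrix whose entries are independent copies of $\xi$. Suppose that $N_m/m\to\gamma>1$, that $k_m\le m$, and that $k_m/m\to\theta\in(0,1]$. Then
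\[
\frac1m\log f_{k_m-1}(P_m)\xrightarrow{\Pp}\Psi(\gamma,\theta).
\]
\end{theorem}

\begin{corollary}[Random $0/1$-polytopes]\label{cor:01}
If $N_m/m\to\gamma>1$, the convex hull of $N_m$ independent uniform points of $\{0,1\}^m$ has $\exp\{\Psi(\gamma,1)m+o_{\Pp}(m)\}$ facets. For $\gamma=2$ the base is $e^{\Psi(2,1)}=2.44\ldots$.
\end{corollary}

\begin{remark}[Normalization]\label{rem:normalization}
An affine change of $\xi$ translates and dilates $P_m$. This preserves face numbers and multiplies distances by a constant. We may therefore assume $\Ee\xi=0$ and $\Var(\xi)=1$ in all proofs.
\end{remark}

\paragraph{Comparison with earlier work.}
For Gaussian entries, the expected face numbers are given by the formula of Affentranger and Schneider \cite{AS} together with the theorem of Baryshnikov and Vitale \cite{BV}. Their exponential growth was analysed by Vershik and Sporyshev \cite{VS} and by Donoho and Tanner \cite{DT05}; see \cite{BLR,LR} for facets. Formula \eqref{eq:Psi} is a closed form of that Gaussian rate. For the typical number of facets of a Gaussian polytope, \cite[Corollary~2.15]{RS} gives an exponential lower bound that is not sharp.

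Donoho and Tanner \cite{DT09} observed numerically that the threshold in $\theta$ below which most $k$-sets form faces does not depend on the entry law. Universality theorems for thresholds of this kind were proved in \cite{BLM,OT}. Above the threshold, and in particular for facets, a given set forms a face with exponentially small probability, and those theorems do not give the number of faces. For random $0/1$-polytopes and other product laws, \cite{BP,GGM,Fr,BrP} give lower bounds on the number of facets. They are aimed at much larger $N$ and leave a factor $C^m$ undetermined.

For a general law there is no integral formula, and the polytope can be far from simplicial. With $0/1$ entries and $\gamma>2$, for example, it has facets containing about $N/2$ points. The proof uses four ingredients.
\begin{enumerate}[label=(\roman*),leftmargin=2.3em]
\item Appending $o(m)$ arbitrary deterministic columns to a Gaussian matrix does not raise the exponent of the expected number of simplex faces.
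\item The event that a set is a face of a Gaussian polytope has a certificate made of one primal and one dual vector. Conditioning on it amounts to appending two columns, so (i) also gives a lower bound on the number of faces.
\item After $o(m)$ coordinates are removed, the normal of every face of proportional dimension is either zero or delocalized. The removed coordinates are handled by (i). For the others, a smoothed count of approximate faces can be compared with its Gaussian counterpart.
\item A deterministic rounding lemma turns an approximate face into a true face that differs from it in a small fraction of the points.
\end{enumerate}
The splitting of normals in (iii) follows the approach to invertibility in \cite{RV08}. The comparison is Lindeberg's method for free energies; related row-by-row arguments appear in \cite{MS,NS}.

\subsection{Frank--Wolfe background and the role of \texorpdfstring{$\vf(P)$}{vf(P)}}

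For a full-dimensional polytope $P$ with vertex set $\mathsf V$, define
\[
\vf(P):=\min_{F\text{ facet}}\dist(\operatorname{aff}F,\mathsf V\setminus F),
\qquad
\pw(P):=\min_{F\text{ face},\ \emptyset\ne F\ne P}\dist\bigl(F,\conv(\mathsf V\setminus F)\bigr).
\]
The first quantity is the vertex--facet distance of Beck and Shtern \cite{BS}. The second is the facial distance, which Pe\~na and Rodr\'iguez \cite{PR} identified with the pyramidal width of Lacoste-Julien and Jaggi \cite{LJ}. The linear convergence bounds for Frank--Wolfe methods in these papers depend on the ratio of one of these quantities to the diameter. The two quantities have the same exponential order.

\begin{proposition}[Reduction to facets]\label{prop:reduction}
If $P$ is a full-dimensional simplicial polytope with at most $N$ vertices, then $\vf(P)/N\le\pw(P)\le\vf(P)$.
\end{proposition}

\begin{proof}
Let $F$ be a nonempty proper face. For each vertex outside $F$, choose a facet that contains $F$ and misses that vertex. The sum of the distances to the chosen facet hyperplanes is affine on $P$ and $N$-Lipschitz. It vanishes on $F$ and is at least $\vf(P)$ on $\mathsf V\setminus F$. This gives the first inequality.

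The second is contained in \cite[Theorem~2.25]{RS}. For a direct proof, let a facet $F$ and a vertex $v$ attain $\vf(P)$. Write the point of $\operatorname{aff}F$ nearest to $v$ as an affine combination of the vertices of $F$. Move the negative terms to the side of $v$, and divide by the sum of the positive coefficients, which is at least $1$. The vertices with positive coefficients span a face, and this face is within $\vf(P)$ of the hull of the other vertices.
\end{proof}

For Gaussian entries, Rademacher and Shu \cite[Theorem~1.3]{RS} showed that $\vf(P_m)$ is exponentially small with probability bounded away from zero. Combining Theorem~\ref{thm:main} with the probe-row method of \cite{RS,YWS} gives the exact rate.

\begin{theorem}[Conditioning under a bounded density]\label{thm:fw}
Let $\xi$ have finite variance and a bounded Lebesgue density, and let $P_m$ be as in Theorem~\ref{thm:main}, with $N_m/m\to\gamma>1$. Then
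\[
\frac1m\log\vf(P_m)\xrightarrow{\Pp}-\Psi(\gamma,1),
\qquad
\frac1m\log\pw(P_m)\xrightarrow{\Pp}-\Psi(\gamma,1).
\]
\end{theorem}

\begin{remark}[Scope of the assumptions]
Theorem~\ref{thm:main} uses neither a density nor any moment beyond the second. Theorem~\ref{thm:fw} uses the density for small-ball estimates at exponentially small scales, so it does not cover $0/1$-polytopes. Both theorems assert convergence in probability on the exponential scale only.
\end{remark}

Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:geometry} describes the supporting hyperplanes and proves the rounding lemma. Section~\ref{sec:gaussian} contains the Gaussian estimates and the comparison. The two halves of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and Theorem~\ref{thm:fw} in Section~\ref{sec:conclusion}.

\section{Preliminaries and anti-concentration}\label{sec:prelim}

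From now on $\Ee\xi=0$ and $\Var(\xi)=1$. We abbreviate $N=N_m$, $k=k_m$, $P=P_m$ and $\Psi=\Psi(\gamma,\theta)$. The letter $G$ denotes a matrix with $N$ rows and independent standard Gaussian entries. Constants may depend on $\gamma$, $\theta$, the law of $\xi$ and parameters already fixed, and all estimates are meant for large $m$. We often use that $[N]$ has at most $(e/\delta)^{\delta N}$ subsets of size at most $\delta N$.

It is convenient to describe faces by zero sets. For $T\subset[N]$, let
\[
K_T:=\{x\in\R^N:\ x\ge0,\ x_i=0\text{ for }i\in T\}.
\]
Let $V\subset\R^N$ be a subspace containing the all-ones vector $\1$. A \emph{face} of $V$ is the zero set $I$ of a nonzero vector $x\ge0$ in $V$. Its \emph{rank} $\rk I$ is the dimension of the restriction $V|_I\subset\R^I$. It is a \emph{simplex face} if $\rk I=|I|$. Let $Z_j(V)$ be the number of simplex faces of size $j$.

Subsets of simplex faces are simplex faces, and $Z_j(V)$ does not decrease when $V$ is enlarged. If $I$ is a face of $V$, then every face of $V|_I$ is a face of $V$. Let $\col A$ be the column space of $A$. For $V=\R\1+\col A$, the faces of rank $k$ correspond to the proper $(k-1)$-dimensional faces of $P$.

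\begin{lemma}[Large simplex faces]\label{lem:simplex}
Every face $I$ contains a simplex face $I'$ with $|I\setminus I'|\le2(|I|-\rk I)$.
\end{lemma}

\begin{proof}
Suppose $V|_I\ne\R^I$. The pointed cone $V|_I\cap\R_+^I$ contains $\1$. If all its extreme rays were coordinate rays, it would contain every coordinate ray, which is impossible. So some extreme ray has support of size $q\ge2$. Its zero set is a face of rank $\rk I-1$. Passing to this face removes $q$ indices and lowers $|I|-\rk I$ by $q-1\ge q/2$. Now iterate.
\end{proof}

Let $1/\sigma$ be a positive integer. Cut $\R$ at the multiples of $\sigma$ in $[-1/\sigma,1/\sigma]$, counting each cut point as a cell of its own. The \emph{$\sigma$-pattern} of $w\in\R^N$ lists the cells containing its coordinates. It determines the zero set of $w$.

\begin{lemma}[Patterns]\label{lem:patterns}
The vectors of a subspace of dimension at most $\delta N$, where $\delta\le1$, have at most $(6e/(\sigma^2\delta))^{\delta N}$ different $\sigma$-patterns. For fixed $\sigma$ and dimension $o(m)$, this is $e^{o(m)}$.
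\end{lemma}

\begin{proof}
The patterns are the faces of an arrangement of $q\le3N/\sigma^2$ hyperplanes. In dimension $d$ such an arrangement has at most $\sum_{j\le d}2^j\binom qj$ faces.
\end{proof}

Let $a$ be a vector of independent copies of $\xi$. We use three classical facts; see \cite{Pe}.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item The variables $\langle a,z\rangle^2$, over all unit vectors $z$ in all dimensions, are uniformly integrable. This is seen by splitting $\xi$ into a bounded part and a part of small variance. In particular, $\Pp\{|\langle a,z\rangle|\ge1/2\}\ge c$.
\item (Lindeberg.) Fix $L$. For unit vectors $z_1,\dots,z_L$ with $\max_l\|z_l\|_\infty\to0$, the bounded-Lipschitz distance between the law of $(\langle a,z_l\rangle)_{l\le L}$ and the centered Gaussian law with the same covariance tends to zero. For $L=1$ the distribution functions converge uniformly.
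\item (Kolmogorov--Rogozin.) If $r$ coordinates of $u$ have modulus at least $b>0$, then $\langle a,u\rangle$ lies in any given interval of length $l$ with probability at most $C(1+l/b)/\sqrt r$.
\end{enumerate}

Under finite variance, $\|A\|$ need not be $O(\sqrt m)$. The following theorem of Rebrova and Vershynin \cite[Theorem~1.1]{ReV} shows that few columns are responsible.

\begin{theorem}[Rebrova--Vershynin]\label{thm:ReV}
Let $B$ be an $N\times N$ matrix with i.i.d.\ centered entries of variance one, and let $0<\varepsilon\le1/6$. With probability at least $1-7e^{-\varepsilon N/12}$, one can replace an $\varepsilon N\times\varepsilon N$ submatrix of $B$ by zero so that the operator norm becomes at most $C\varepsilon^{-1/2}\log(1/\varepsilon)\sqrt N$. Here $C$ is absolute.
\end{theorem}

For $J\subset[m]$, let $X_J$ be the matrix $A$ with the columns in $J$ deleted. Let $W_J$ be the span of $\1$ and the deleted columns. Put $C_0:=5\sqrt\gamma$.

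\begin{lemma}[Deleting few columns]\label{lem:norm}
There are integers $d_m=o(m)$ such that, with probability tending to one, some $J$ with $|J|\le d_m$ satisfies $\|X_J\|\le C_0\sqrt m$.
\end{lemma}

\begin{proof}
Fix $\varepsilon$. Write $\xi=\xi'+\xi''$ with both parts centered, $\xi'$ bounded of variance at most one, and $\xi''$ of very small variance. The matrix of the bounded parts has norm at most $3\sqrt N$ with probability tending to one \cite{YBK}. If $\Var(\xi'')$ is small enough in terms of $\varepsilon$, Theorem~\ref{thm:ReV} shows that the other matrix has norm at most $\sqrt N$ after $\varepsilon N$ columns are deleted. Let $\varepsilon$ tend to zero slowly.
\end{proof}

We call a set $J$ as in Lemma~\ref{lem:norm} \emph{admissible}, and write $\cE$ for the event that an admissible set exists. For a Gaussian matrix with at most $m$ columns, $\|G\|\le C_0\sqrt m$ fails with probability at most $e^{-cm}$.

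\section{Geometry of supporting hyperplanes}\label{sec:geometry}

For a vector $z$, let $z_1^*\ge z_2^*\ge\cdots$ be the moduli of its coordinates, and put
\[
\tau_r(z):=\Bigl(\sum_{j>2r}(z_j^*)^2\Bigr)^{1/2}.
\]
We fix
\[
\kappa:=\frac\theta{2\gamma},\qquad r_0:=\lfloor m^{1/4}\rfloor,\qquad r_1:=\lfloor m^{1/2}\rfloor,\qquad\eta:=m^{-1/5}.
\]
Thus $r_0\eta^2\to0$ and $r_1\eta^2\to\infty$. We write $\tau:=\tau_{r_0}$, and $\cD$ for the set of unit vectors $z$ with $\|z\|_\infty\le\eta$, in the dimension given by the context.

\begin{lemma}[Profile of a normal]\label{lem:profile}
With probability at least $1-e^{-cm}$, the following holds for $r\in\{r_0,r_1\}$, every admissible $J_0$, and every $x=t\1+Au$. Let $z$ be the restriction of $u$ to $J_0^c$. Let $J$ consist of $J_0$ and the $2r$ largest coordinates of $z$. If $|x_i|\le\tau_r(z)$ for at least $\kappa N$ indices, then
\begin{equation}\label{eq:profile}
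\Pp_a\bigl\{|t+\langle a_J,u_J\rangle|\le C\tau_r(z)\bigr\}\ge\frac\kappa4
\qquad\text{and}\qquad
z_r^*\le\frac{C\tau_r(z)}{\sqrt r},
\end{equation}
where $a$ is an independent copy of a row.
\end{lemma}

\begin{proof}
Slabs in $\R^J$ have VC dimension $O(|J|)$. Apply the Vapnik--Chervonenkis inequality \cite{VC} and take a union bound over the $e^{o(m)}$ sets $J$ with $|J|\le d_m+2r_1$. With probability at least $1-e^{-cm}$, every slab depending only on the coordinates in such a set contains a fraction of the rows that is within $\kappa/4$ of its probability.

The vector $X_Ju_{J^c}$ has norm at most $C_0\sqrt N\tau_r(z)$. So at most $\kappa N/2$ of its coordinates exceed $C_0\sqrt{2/\kappa}\,\tau_r(z)$ in modulus. The slab in \eqref{eq:profile} therefore contains at least $\kappa N/2$ rows, which gives the first inequality. If $z_r^*>0$, then (F3) gives
\[
\frac\kappa4\le\frac{C'}{\sqrt r}\Bigl(1+\frac{\tau_r(z)}{z_r^*}\Bigr).
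\]
Since $r\to\infty$, the second inequality follows.
\end{proof}

We record two consequences for vectors $x$ as in the lemma.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item If $z$ has at most $2r$ nonzero coordinates, then it has fewer than $r$.
\item Otherwise $u_{J^c}/\|u_{J^c}\|_2$ has sup-norm at most $C/\sqrt r$. For $r=r_1$ it lies in $\cD$.
\end{enumerate}

Let $X$ be an $N\times n$ matrix with $m-d_m-2r_1\le n\le m$, and let $W\subset\R^N$ be a subspace containing $\1$. We call $(X,W)$ \emph{$(\delta,\varepsilon)$-regular} if the following three conditions hold.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item $\|X\|\le C_0\sqrt N$.
\item $\|X^{\mathsf T}\lambda\|_2+\langle\1,\lambda\rangle\ge c_0\sqrt N\|\lambda\|_2$ for every $\lambda\ge0$.
\item If $w\in W$ and $\tau(z)>0$, then $|w_i+(Xz)_i|\le\varepsilon\tau(z)$ for at most $m+\delta N$ indices $i$.
\end{enumerate}

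\begin{lemma}[Regularity]\label{lem:regular}
There is $c_0>0$ such that, for every $\delta>0$, some $\varepsilon\in(0,1)$ has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2.3em]
\item With probability at least $1-e^{-cm}$, the pair $(X_{J_0},W_{J_0})$ is $(\delta,\varepsilon)$-regular for every admissible $J_0$.
\item If $W\ni\1$ is deterministic and $\dim W\le d_m+2r_1+1$, then $(G,W)$ is $(\delta,\varepsilon)$-regular with probability at least $1-e^{-cm}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume (R1). Union bounds over column sets of size $o(m)$ cost a factor $e^{o(m)}$, which is harmless.

For (R2), let $v\in\R^N$ be a fixed unit vector. By (F1) and the independence of the columns, $\|X^{\mathsf T}v\|_2\ge c_1\sqrt N$ outside an event of probability $e^{-c_1N}$. For small $b>0$, the unit vectors with at most $bN$ nonzero coordinates have a $c_1/(4C_0)$-net of size at most $e^{c_1N/2}$. So we may assume the bound on this net. Let $\lambda\ge0$ be a unit vector with $\langle\1,\lambda\rangle\le c_0\sqrt N$. Outside its $bN$ largest coordinates it has norm at most $c_0/\sqrt b$. For small $c_0$ it is thus within $c_1/(2C_0)$ of the net, and $\|X^{\mathsf T}\lambda\|_2\ge c_1\sqrt N/2$.

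Suppose (R3) fails in case (a), and scale so that $\tau(z)=1$. Move the $2r_0$ largest coordinates of $z$ into $w$. By (P2), there are $J$ with $|J|=o(m)$, a vector $w\in W_J$, and a unit vector $z'$ with $\|z'\|_\infty\le C/\sqrt{r_0}$ such that
\[
|w_i+(X_Jz')_i|\le\varepsilon\qquad\text{for more than }m+\delta N\text{ indices}.
\]
Fix $J$ and condition on its columns. Put $C_\delta:=2C_0/\sqrt\delta$, and take $\sigma\le\min\{\varepsilon,(C_\delta+1)^{-1}\}$. Choose one vector of $W_J$ for each $\sigma$-pattern. Choose also an $\varepsilon$-net, of size at most $(3/\varepsilon)^m$, inside the set of possible $z'$. Let $w''$ and $z''$ be the representatives of $w$ and $z'$.

Outside a set of $\delta N/2$ indices, (R1) gives $|(X_Jz')_i|\le C_\delta$ and $|(X_J(z'-z''))_i|\le C_\delta\varepsilon$. Hence $|w_i''+(X_Jz'')_i|\le(C_\delta+2)\varepsilon$ for at least $m+\delta N/2$ indices. For fixed representatives these events are independent, and by (F2) each has probability at most $(C_\delta+2)\varepsilon$. The total probability is at most
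\[
e^{o(m)}\,2^N\,(3/\varepsilon)^m\bigl((C_\delta+2)\varepsilon\bigr)^{m+\delta N/2},
\]
which is below $e^{-m}$ for small $\varepsilon$. In case (b), use $\tau(z)\le\|z\|_2$ and run the same argument with a net of the whole sphere.
\end{proof}

The next lemma is deterministic.

\begin{lemma}[Rounding]\label{lem:rounding}
Let $0<\delta<1-1/\gamma$ and $\varepsilon>0$. There is $\rho>0$ with the following property. Let $(X,W)$ be $(\delta,\varepsilon)$-regular and put $V:=W+\col X$. Suppose that
\[
\dist(w_0+Xz_0,K_T)\le\rho\sqrt N\qquad\text{for some }w_0\in W,\ z_0\in\cD .
\]
Then there are $w\in W$ and $z$ with $\tau(z)>0$ and $w+Xz\ge0$ such that:
\begin{enumerate}[label=(\alph*),leftmargin=2.3em]
\item the zero set $I$ of $w+Xz$ satisfies $|I|\ge m-\delta N$;
\item some simplex face $T'\subset T\cap I$ of $V$ satisfies $|T\setminus T'|\le7\delta N$.
\end{enumerate}
\end{lemma}

\begin{proof}
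We first make $x_0:=w_0+Xz_0$ nonnegative. We claim that there are $t$ and $z'$ with $|t|,\|z'\|_2\le\rho/c_0$ and $t\1+Xz'\ge(x_0)_-$. If not, separation gives $\lambda\ge0$ with
\[
\langle\lambda,(x_0)_-\rangle>\frac\rho{c_0}\bigl(\|X^{\mathsf T}\lambda\|_2+\langle\1,\lambda\rangle\bigr)\ge\rho\sqrt N\|\lambda\|_2 ,
\]
which contradicts $\|(x_0)_-\|_2\le\rho\sqrt N$. Put $w:=w_0+t\1$ and $z_1:=z_0+z'$. Then $w+Xz_1\ge0$, and by (R1) its coordinates in $T$ sum to at most $C\rho N$. We require $\rho/c_0\le1/4$ and $4C\rho/\varepsilon\le\delta$.

Next we solve a linear program, with a few extra constraints that keep the solution away from sparse vectors. Since $r_0\eta^2\to0$, there are $4r_0$ disjoint coordinate blocks on each of which $z_0$ has squared norm at least $1/(8r_0)$. Minimize $\sum_{i\in T}(w+Xz)_i$ subject to
\[
w+Xz\ge0,\qquad\langle(z-z_1)_B,(z_0)_B\rangle=0\quad\text{for every block }B.
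\]
Take a minimizer $z$ in a minimal face of the feasible polyhedron, and let $I$ be the zero set of $x:=w+Xz$. The active constraints have the same rank as the whole system. So the rows of $X$ indexed by $I$ have rank at least $\operatorname{rank}X-4r_0$. By (R3), every vector of $\ker X$ has at most $2r_0$ nonzero coordinates, so $\dim\ker X\le2r_0$. Therefore
\[
|I|\ge\rk I\ge n-6r_0\ge m-\delta N .
\]

Given a set $J$ of $2r_0$ coordinates, let $v$ be the restriction of $z_0$ to the blocks disjoint from $J$. Then $\|v\|_2\ge1/2$ and $\langle z,v\rangle=\langle z_1,v\rangle\ge\|v\|_2^2-\|v\|_2/4$. It follows that $\tau(z)\ge1/4$.

By (R3), the set $I^+:=\{i:x_i\le\varepsilon/4\}$ has at most $m+\delta N$ elements. Hence $x\ne0$, $|I^+\setminus I|\le2\delta N$ and $|I|-\rk I\le2\delta N$. Minimality gives $|T\setminus I^+|\le4C\rho N/\varepsilon\le\delta N$. By Lemma~\ref{lem:simplex}, removing at most $4\delta N$ indices from $I$ leaves a simplex face. Its intersection with $T$ is the required $T'$.
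\end{proof}

\section{Gaussian estimates and comparison}\label{sec:gaussian}

We use the conic Crofton formula \cite[Section~5]{ALMT} and the master Steiner formula \cite[Theorem~3.1]{MT} in the following form.

\begin{theorem}[Crofton and Steiner formulas]\label{thm:crofton}
Let $K\subset\R^N$ be a polyhedral cone with conic intrinsic volumes $v_0,\dots,v_N\ge0$. If $L$ is a uniform random subspace of dimension $n$ and $g$ is a standard Gaussian vector, then, for every $\mu\ge0$,
\[
\Pp\{L\cap K\ne\{0\}\}\le2\sum_{i>N-n}v_i,
\qquad
\Ee e^{-\mu\dist(g,K)^2/2}=\sum_{i=0}^Nv_i(1+\mu)^{-(N-i)/2}.
\]
\end{theorem}

\begin{lemma}[Extra columns do not help]\label{lem:key}
For every $\zeta>0$ there is $\delta>0$ with the following property. If $W\ni\1$ is deterministic, $\dim W\le\delta N$, the matrix $G$ has at most $m$ columns, and $k-\delta N\le j\le k$, then
\[
\Ee Z_j(W+\col G)\le e^{(\Psi+\zeta)m}.
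\]
\end{lemma}

\begin{proof}
By monotonicity we may give $G$ exactly $m+1$ columns. Choose $s<t$ at which the expression in \eqref{eq:Psi} is at most $\Psi+\zeta/2$. Put
\[
b:=s/t,\qquad\mu:=b^{-2}-1,\qquad y:=U(s)-1 .
\]
Suppose that $|T|=j$ and that $T$ is the zero set of $w+Gz\ge0$. We may perturb $z$ inside the kernel of the rows indexed by $T$, so we may assume $Gz\ne0$. Thus $\col G$ meets the cone $K_T+W$ nontrivially. By Theorem~\ref{thm:crofton}, this has probability at most
\[
2b^{-m}\,\Ee\sup_{w\in W}e^{-\mu\dist(g+w,K_T)^2/2}.
\]
Split the supremum according to the $\sigma$-pattern $(\Delta_i)_{i\le N}$ of $w$. Multiply by $y^{|T|}$ and extend the sum to all $T\subset[N]$. The sum factorizes, and we obtain
\begin{equation}\label{eq:factor}
\Ee Z_j\le2b^{-m}y^{-j}\sum_{(\Delta_i)}\prod_{i=1}^N
\Ee\Bigl[y\sup_{w\in\Delta_i}e^{-\mu(g_i+w)^2/2}+\sup_{w\in\Delta_i}e^{-\mu(g_i+w)_-^2/2}\Bigr].
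\end{equation}

If $\Delta_i$ is a single point $w$, completing the square shows that the factor equals
\[
\Lambda(w):=\Phi(w)+b\,e^{-(1-b^2)w^2/2}\bigl(y+\Phi(-bw)\bigr).
\]
Its derivative is
\[
\Lambda'(w)=(1-b^2)e^{-(1-b^2)w^2/2}\bigl[\varphi(bw)-bw\bigl(y+\Phi(-bw)\bigr)\bigr].
\]
The bracket is positive for $w\le0$, and equals $bw\,(U(bw)-U(s))$ for $w>0$. Hence
\[
\max_{w\in\R}\Lambda(w)=\Lambda(t)=U(t).
\]
As $\sigma\to0$, the factors of the bounded cells are at most $U(t)+O(\sigma)$, and those of the two unbounded cells tend to $0$ and $1$. Choose $\sigma$ small, and then $\delta$ small using Lemma~\ref{lem:patterns}. The claim follows from \eqref{eq:factor}.
\end{proof}

In the next two lemmas $G$ has $m$ columns and $Z:=Z_k(\R\1+\col G)$. The Gaussian polytope is almost surely simplicial, so $Z$ is its number of $(k-1)$-faces. In particular $Z\ge1$, and Lemma~\ref{lem:key} shows that $\Psi\ge0$. The following computation is in substance that of \cite{VS,DT05}. We include it to match \eqref{eq:Psi}.

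\begin{lemma}[Gaussian first moment]\label{lem:first}
We have $\Ee Z\ge e^{\Psi m-o(m)}$.
\end{lemma}

\begin{proof}
Let $g_1,g_2,\dots$ be independent standard Gaussians. By \cite{AS,BV},
\[
\Ee Z=2\sum_{\substack{k\le\ell\le m\\ m-\ell\text{ even}}}\binom N\ell\binom\ell k\,\mathrm{ex}(\ell)\,\mathrm{in}(k,\ell),
\]
where the external and internal angles of the regular simplex are
\[
\mathrm{ex}(\ell)=\Ee\,\Phi(g_1/\sqrt\ell)^{N-\ell},
\qquad
\mathrm{in}(k,\ell)=\Pp\{g_{k+1},\dots,g_\ell\ge0\mid g_1+\dots+g_\ell=0\}.
\]
Let $\ell/m\to q\in[\theta,1]$, and define $t=t_q>0$ by $qt\Phi(t)=(\gamma-q)\varphi(t)$. Then $q/\gamma=\varphi(t)/(tU(t))$ and $\mathrm{ex}(\ell)\ge\Phi(t)^{N-\ell}e^{-\ell t^2/2-o(m)}$. Stirling's formula gives
\begin{equation}\label{eq:ext}
\frac1m\log\Bigl[\binom N\ell\mathrm{ex}(\ell)\Bigr]\ge\gamma\log U(t)+q\log(t\sqrt{2\pi})-o(1).
\end{equation}
With $\ell=m$ this proves the lemma for $k=m$. It also covers every $k$ with $\theta=1$, because a $k$-set lies in at most $\binom N{m-k}=e^{o(m)}$ facets.

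Now let $\theta<q\le1$, and define $s=s_q>0$ by $qs\Phi(-s)=(q-\theta)\varphi(s)$. On the hyperplane $\sum g_i=0$, shifting all means to $-s$ multiplies the joint density by $e^{-\ell s^2/2}$. Let $\Sigma$ be a sum of $\ell-k$ independent $N(-s,1)$ variables, each conditioned to be nonnegative. Then
\[
\mathrm{in}(k,\ell)=\sqrt{\ell/k}\;e^{\ell s^2/2}\,\Phi(-s)^{\ell-k}\,\Ee e^{-(ks-\Sigma)^2/(2k)}.
\]
By the choice of $s$ and the law of large numbers, the last expectation is $e^{-o(m)}$. Since $\theta/q=s(U(s)-1)/\varphi(s)$, we obtain
\begin{equation}\label{eq:int}
\frac1m\log\Bigl[\binom\ell k\mathrm{in}(k,\ell)\Bigr]\ge-\theta\log(U(s)-1)-q\log(s\sqrt{2\pi})-o(1).
\end{equation}

The functions $t\Phi(t)/\varphi(t)$ and $s\Phi(-s)/\varphi(s)$ increase from $0$ to $\infty$ and from $0$ to $1$, respectively. So $t_q$ and $s_q$ are continuous in $q$, and $s_q\to0$ as $q\downarrow\theta$. Either $s_1\le t_1$, and we take $q=1$, or there is $q\in(\theta,1)$ with $s_q=t_q$. In both cases the sum of the right sides of \eqref{eq:ext} and \eqref{eq:int} is, up to $o(1)$, a value of the expression in \eqref{eq:Psi}.
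\end{proof}

\begin{lemma}[Many Gaussian faces]\label{lem:typical}
For every $\zeta>0$, we have $\Pp\{Z\ge e^{(\Psi-\zeta)m}\}\ge e^{-o(m)}$.
\end{lemma}

\begin{proof}
A bar denotes orthogonal projection onto $\1^\perp$. The sets counted by $Z$ correspond to faces of the simple polytope $Q:=\{x\in\1+\col\bar G:x\ge0\}$. Let $g\in\R^N$ be an independent Gaussian vector. On each face of $Q$, the functional $\langle g,\cdot\rangle$ has a unique minimizing vertex.

For an $m$-set $S$, there are almost surely a unique $x\in\1+\col\bar G$ vanishing on $S$, and a unique $\lambda\in\R^S$ with $g-\lambda\perp\col\bar G$. The optimality conditions of linear programming give
\[
Z=\sum_{T\subset S,\ |T|=k,\ |S|=m}\1_{E_{T,S}},
\qquad
E_{T,S}:=\{x\ge0,\ \lambda_i\ge0\text{ for }i\in S\setminus T\}.
\]

Fix $S$ and condition on $g$. We describe the law of $\bar G$ given $x$ and $\lambda$. Put
\[
L_0:=\R^S\cap\1^\perp,\qquad L_1:=\overline{\R^S}+\R\bar g .
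\]
These spaces have dimensions $m-1$ and $m+1$, and $L_0\subset L_1$. Let $y$ be a unit vector spanning $L_1\cap(\col\bar G)^\perp$. It is proportional to $\bar g-\bar\lambda$, so it determines $\lambda$ and does not lie in $L_0$. By the Blaschke--Petkantschin formula \cite[Theorem~7.2.1]{SW}, the conditional law of $\bar G$ given $y$ is that of $m$ standard Gaussian columns in $\{\1,y\}^\perp$, reweighted by $|\det B|$. Here $B$ is the $m\times m$ component of $\bar G$ in $L_1\cap y^\perp$.

Let $B_0$ be the $(m-1)\times m$ component of $\bar G$ in the projection of $L_0$ onto $y^\perp$. Let $u$ be a unit vector in $\ker B_0$, chosen as a function of $B_0$, and put $v:=\bar Gu$. Then $v$ is constant on $S$, so it determines $x$. Under the unweighted Gaussian law, $v$ is independent of $\bar G(I-uu^{\mathsf T})$, and the latter matrix determines $B_0$. The weight factorizes: $|\det B|$ is a function of $v$ times
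\[
D:=\det(B_0B_0^{\mathsf T})^{1/2}.
\]
So, given $(g,y,v)$, the matrix $\bar G(I-uu^{\mathsf T})$ has its unweighted law reweighted by $D/\Ee D$.

Under the unweighted law, the columns of this matrix lie in $\spn(\1,y)+\col G'$ for a standard Gaussian $N\times m$ matrix $G'$. Hence $Z\le Z_k(\spn(\1,y,v)+\col G')$. Also, $D$ is distributed as a product of independent chi variables with $2,\dots,m$ degrees of freedom, so $\Ee D^2\le m(\Ee D)^2$. The Cauchy--Schwarz inequality, Markov's inequality and Lemma~\ref{lem:key} give, for every $\zeta'>0$,
\[
\Pp\{Z>e^{(\Psi+\zeta')m}\mid g,y,v\}\le\sqrt m\,e^{-\zeta'm/4}\le\frac12 .
\]

The event $E_{T,S}$ is determined by $(g,y,v)$. Summing over $T$ and $S$ and using Lemma~\ref{lem:first}, we get
\[
\Ee\bigl[Z\1_{\{Z\le e^{(\Psi+\zeta')m}\}}\bigr]\ge\tfrac12\Ee Z\ge e^{\Psi m-o(m)}.
\]
Therefore $\Pp\{Z\ge e^{(\Psi-\zeta)m}\}\ge e^{-\zeta'm-o(m)}$, and $\zeta'$ is arbitrary.
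\end{proof}

We now define the smoothed count used to change the entry law. For $M\in[1,\infty]$, put
\[
H_T^M(x):=\sum_{i\in T}\min\{x_i^2,M\}+\sum_{i\notin T}\min\{(x_i)_-^2,M\}.
\]
Thus $H_T^\infty(x)=\dist(x,K_T)^2$. For a nonempty finite set $\cV\subset\R^N\times\cD$ and parameters $\beta>0$ and $\alpha\in(0,1]$, put
\[
F_M(X):=\log\sum_{|T|=k}\Bigl(\sum_{(w,z)\in\cV}e^{-\beta H_T^M(w+Xz)/\alpha}\Bigr)^{\alpha}.
\]
The exponent $\alpha$ ensures that each set $T$ is counted essentially once:
\begin{equation}\label{eq:soft}
0\le F_M(X)-\log\sum_{|T|=k}\exp\Bigl\{-\beta\min_{(w,z)\in\cV}H_T^M(w+Xz)\Bigr\}\le\alpha\log|\cV| .
\end{equation}

\begin{lemma}[Comparison]\label{lem:comparison}
Let $X$ have independent entries distributed as $\xi$, and let $G$ have the same size. The following hold uniformly over deterministic $\cV$.
\begin{enumerate}[label=(\alph*),leftmargin=2.3em]
\item For fixed $\alpha$, $\beta$, $\zeta>0$ and $M<\infty$, we have $\Pp\{|F_M(X)-\Ee F_M(G)|>\zeta m\}\le e^{-cm}$. The same holds with $X=G$.
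\item Suppose $\|w\|_\infty\le C_1$ for all $(w,z)\in\cV$. Then $F_M(X)\ge F_\infty(X)$ and $\Ee[F_M(X)-F_\infty(X)]\le\epsilon_MN$. Here $\epsilon_M\to0$ as $M\to\infty$, at a rate depending only on $\beta$, $C_1$ and the law of $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a$ be the $i$th row, and let $\phi_T^M$ be the $i$th summand of $H_T^M$. Including this summand changes $F_M$ by $\log R_M$, where
\[
R_M=\sum_T\pi(T)\Bigl(\sum_{(w,z)}\nu_T(w,z)\,e^{-\beta\phi_T^M(w_i+\langle a,z\rangle)/\alpha}\Bigr)^\alpha .
\]
Here $\pi$ and $\nu_T$ are probability measures that depend only on the other rows.

Since $e^{-\beta M}\le R_M\le1$, the bounded differences inequality shows that $F_M(X)$ is exponentially concentrated around its mean. To compare the means, approximate $x^\alpha$ on $[e^{-\beta M/\alpha},1]$ and $\log x$ on $[e^{-\beta M}/2,2]$ by polynomials. To any prescribed uniform accuracy, $\log R_M$ becomes a fixed linear combination of averages of products
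\[
\prod_{l\le L}\psi_l(\langle a,z_l\rangle),\qquad z_l\in\cD,
\]
with $L$ bounded and the $\psi_l$ uniformly bounded and Lipschitz. By (F2), replacing $a$ by a Gaussian row changes $\Ee\log R_M$ by $o(1)$, uniformly in the other rows. Replacing the rows one at a time proves (a).

For (b), remove the truncation one row at a time. Let $\bar\phi$ be the average of $\phi_T^\infty(w_i+\langle a,z\rangle)$ under $\pi$ and $\nu_T$. Subadditivity of $x^\alpha$ gives $R_M\le R_\infty+e^{-\beta M}$, and Jensen's inequality gives $R_\infty\ge e^{-\beta\bar\phi}$. Hence
\[
0\le\log(R_M/R_\infty)\le\log\bigl(1+e^{\beta(\bar\phi-M)}\bigr).
\]
By (F1), the variables $\bar\phi$ are uniformly integrable. So the expectation of the right side tends to zero uniformly as $M\to\infty$.
\end{proof}

\section{Upper-tail estimate}\label{sec:upper}

\begin{proposition}[There are not too many faces]\label{prop:upper}
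Under the assumptions of Theorem~\ref{thm:main}, for every $\zeta>0$,
\[
\Pp\bigl(\cE\cap\{f_{k-1}(P)>e^{(\Psi+10\zeta)m}\}\bigr)\le e^{-cm}.
\]
\end{proposition}

\begin{proof}
Let $W\ni\1$ be deterministic, with $\dim W\le d_m+2r_1+1$. Let $X$ be an $N\times n$ matrix of independent copies of $\xi$, where $m-d_m-2r_1\le n\le m$. Call a $k$-set $T$ \emph{good} if $w+Xz\in K_T$ for some $w\in W$ and $z\in\cD$. We first prove, uniformly in $W$ and $n$, that
\begin{equation}\label{eq:good}
\Pp\bigl\{\|X\|\le C_0\sqrt N\text{ and more than }e^{(\Psi+9\zeta)m}\text{ sets are good}\bigr\}\le e^{-cm}.
\end{equation}

Choose $\delta$ so small that $2\delta<1-1/\gamma$, that Lemma~\ref{lem:key} holds with $20\delta$ in place of $\delta$, and that $[N]$ has at most $e^{\zeta m}$ subsets of size at most $20\delta N$. Take $\varepsilon$ from Lemma~\ref{lem:regular}. Take $\rho\le\sqrt\delta$ from Lemma~\ref{lem:rounding}, applied with $(2\delta,\varepsilon)$.

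Suppose that $(G,W)$ is $(\delta,\varepsilon)$-regular and that
\begin{equation}\label{eq:approx}
H_T^1(w+Gz)\le\rho^2N\qquad\text{for some }w\in W,\ z\in\cD .
\end{equation}
The truncation is active on a set $O$ of at most $\delta N$ indices. After changing $w$ on $O$, the vector $w+Gz$ is within $\rho\sqrt N$ of $K_T$. The pair $(G,W+\R^O)$ is $(2\delta,\varepsilon)$-regular. By Lemma~\ref{lem:rounding}, the set $T$ contains a simplex face of $W+\R^O+\col G$ of size at least $k-14\delta N$. So the number of sets satisfying \eqref{eq:approx} is at most
\[
e^{\zeta m}\sum_{|O|\le\delta N}\ \sum_{k-14\delta N\le j\le k}Z_j(W+\R^O+\col G).
\]
By Lemma~\ref{lem:key}, this expression has expectation at most $Ne^{(\Psi+3\zeta)m}$. Thus, with probability tending to one, at most $e^{(\Psi+4\zeta)m}$ sets satisfy \eqref{eq:approx}.

Let $\cV$ be the product of a set of representatives of the $\sigma$-patterns of $W$ and a $\sigma$-net in $\cD$. Then $|\cV|\le e^{C_\sigma N}$. Suppose $\|X\|\le C_0\sqrt N$ and $w+Xz\in K_T$, and let $(w',z')\in\cV$ represent $(w,z)$. We claim that
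\begin{equation}\label{eq:net}
H_T^1(w'+Xz')\le(2+4C_0^2)\sigma^2N .
\end{equation}
The indices with $|w_i|\le1/\sigma$ contribute at most $(2+2C_0^2)\sigma^2N$. If $|w_i|>1/\sigma$ while $|(Xz)_i|$ and $|(Xz')_i|$ are below $1/\sigma$, then $w_i>0$, $i\notin T$, and the summand vanishes. At most $2C_0^2\sigma^2N$ indices remain, and each contributes at most $1$. This proves \eqref{eq:net}.

Put $\beta:=\rho^{-2}$. Choose $\sigma$ with $\beta(2+4C_0^2)\sigma^2N\le\zeta m$, and then $\alpha$ with $\alpha C_\sigma N\le\zeta m$. The sets that fail \eqref{eq:approx} contribute at most $2^Ne^{-N}\le1$ to the sum in \eqref{eq:soft}. Hence $F_1(G)\le(\Psi+6\zeta)m$ with probability tending to one. Two applications of Lemma~\ref{lem:comparison}(a) give $F_1(X)\le(\Psi+8\zeta)m$ with probability at least $1-e^{-cm}$. By \eqref{eq:net}, each good set contributes at least $e^{-\zeta m}$ to $e^{F_1(X)}$. This proves \eqref{eq:good}.

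For each $J$ with $|J|\le d_m+2r_1$, condition on the columns in $J$ and apply \eqref{eq:good} to $(X_J,W_J)$. Take a union bound over these $e^{o(m)}$ sets, and assume also the conclusion of Lemma~\ref{lem:profile}.

On $\cE$, fix an admissible $J_0$. Let $I$ be a face of rank $k$, given by $x=w+X_{J_0}z$ with $w\in W_{J_0}$. Form $J$ by adding the $2r_1$ largest coordinates of $z$ to $J_0$. If $\tau_{r_1}(z)=0$, then $x\in W_J$, and by Lemma~\ref{lem:patterns} there are only $e^{o(m)}$ such faces. Otherwise choose $k$ affinely independent points in the face. Their index set determines the face, and by (P2) it is good for $(X_J,W_J)$. Since $\|X_J\|\le C_0\sqrt N$, there are at most $e^{(\Psi+9\zeta)m+o(m)}$ faces of this kind.
\end{proof}

\section{Lower-tail estimate}\label{sec:lower}

\begin{proposition}[The Gaussian rate is attained]\label{prop:lower}
Under the assumptions of Theorem~\ref{thm:main}, for every $\zeta\in(0,1/10)$,
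\[
\Pp\{f_{k-1}(P)<e^{(\Psi-9\zeta)m}\}\longrightarrow0 .
\]
\end{proposition}

\begin{proof}
Fix $p>0$. Choose $\delta<\min\{1-1/\gamma,\,1/(4\gamma)\}$ so that $[N]$ has at most $e^{\zeta m}$ subsets of size at most $15\delta N$. Take $\varepsilon$ and $\rho$ from Lemmas~\ref{lem:regular} and~\ref{lem:rounding}. Put
\[
\cD':=\{z\in\R^m:\ \|z\|_2=1,\ \|z\|_\infty\le\eta/2,\ \tau_{d_m}(z)\ge1/2\},
\qquad C_1:=2C_0/\sqrt\theta .
\]
A uniform random unit vector lies in $\cD'$ with probability tending to one.

We first produce many approximate faces. Multiplying $G$ on the right by an independent Haar orthogonal matrix preserves its law and its faces, and makes each chosen normal uniform. Also, if $t\1+Gz\in K_T$ with $\|z\|_2=1$ and $\|G\|\le C_0\sqrt m$, then $|t|\le C_1$. By Lemma~\ref{lem:typical} and Markov's inequality, the following therefore holds with probability at least $e^{-o(m)}$: at least $e^{(\Psi-2\zeta)m}$ sets $T$ satisfy $t\1+Gz\in K_T$ for some $|t|\le C_1$ and $z\in\cD'$.

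Put $\beta:=12/\rho^2$, and choose $M$ with $\epsilon_MN\le p\zeta m$. Let $\cV$ consist of the pairs $(t\1,z)$, where $t$ and $z$ range over $\sigma$-nets in $[-C_1,C_1]$ and $\cD'$. For small $\sigma$, we have $F_M(G)\ge(\Psi-3\zeta)m$ with probability at least $e^{-o(m)}$. Choose a constant $\alpha$ with $\alpha\log|\cV|\le\zeta m$.

The exponential concentration in Lemma~\ref{lem:comparison}(a) forces $\Ee F_M(G)\ge(\Psi-4\zeta)m$. Hence $F_M(A)\ge(\Psi-5\zeta)m$ with probability tending to one. By part (b) and Markov's inequality, $F_\infty(A)\ge(\Psi-6\zeta)m$ with probability at least $1-p-o(1)$. In \eqref{eq:soft}, the sets whose minimum exceeds $\rho^2N/4$ contribute at most $2^Ne^{-3N}$. So at least $e^{(\Psi-8\zeta)m}$ sets $T$ satisfy
\begin{equation}\label{eq:near}
\dist(t\1+Az_0,K_T)\le\tfrac12\rho\sqrt N\qquad\text{for some }t\in\R,\ z_0\in\cD'.
\end{equation}

We now round these sets. With probability tending to one, there is an admissible $J_0$ and the conclusions of Lemmas~\ref{lem:profile} and~\ref{lem:regular} hold. We may also assume that $V:=\R\1+\col A$ has dimension $m+1$. Indeed, a column lies in a given subspace of dimension at most $m$ with probability at most $(\sup_x\Pp\{\xi=x\})^{N-m}$. Write $X=X_{J_0}$ and $W=W_{J_0}$.

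Let $T$ satisfy \eqref{eq:near}. The restriction of $z_0$ to $J_0^c$ has norm at least $1/2$. After dividing by this norm, we may apply Lemma~\ref{lem:rounding} to $(X,W)$. It gives $x=w+Xz\ge0$ with $\tau(z)>0$, its zero set $I$, and a simplex face $T'\subset T\cap I$.

We claim that $I$ lies in a facet with at most $m+\delta N$ indices. Write $x$ as a sum of vectors $w^{(l)}+Xz^{(l)}$ on extreme rays of $V\cap\R_+^N$. All of them vanish on $I$, and $|I|\ge\kappa N$. So (P1) applies to every linear combination of these vectors and $x$.

Suppose that $\tau(z^{(l)})=0$ for all $l$. The difference $z-\sum_lz^{(l)}$ is mapped by $X$ into $W$, so by (R3) it also has $\tau=0$. By (P1), each of these vectors has fewer than $r_0$ nonzero coordinates. Add them one at a time and apply (P1) after each addition. We find that $z$ has fewer than $r_0$ nonzero coordinates, contradicting $\tau(z)>0$. Hence $\tau(z^{(l)})>0$ for some $l$. By (R3), the corresponding zero set $I_1\supset I$ has at most $m+\delta N$ elements. It has rank $m$, which proves the claim.

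The face lattice is graded, so there is a face $I_2$ of rank $k$ with $T'\subset I_2\subset I_1$. It satisfies $|I_2|-k\le|I_1|-m\le\delta N$. Therefore
\[
|T\mathbin\triangle I_2|\le|T\setminus T'|+|I_2\setminus T'|\le15\delta N .
\]
Each face of rank $k$ thus arises from at most $e^{\zeta m}$ sets $T$. It follows that $f_{k-1}(P)\ge e^{(\Psi-9\zeta)m}$ with probability at least $1-p-o(1)$, and $p$ is arbitrary.
\end{proof}

\section{Conclusion and applications}\label{sec:conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:01}]
The theorem follows from Remark~\ref{rem:normalization}, Lemma~\ref{lem:norm}, and Propositions~\ref{prop:upper} and~\ref{prop:lower}. For the corollary, take $\xi$ uniform on $\{0,1\}$ and $k=m$. When $\gamma=2$, the maximum in \eqref{eq:Psi-one} is attained at $t=0.506\ldots$, and $4\Phi(t)e^{-t^2/2}=2.44\ldots$.
\end{proof}

For the rest of this section, $\xi$ has a bounded density, $k=m$, and $\Psi=\Psi(\gamma,1)>0$. Let $a$ be a vector of independent copies of $\xi$. By \cite[Theorem~1.1]{RV15}, every orthogonal projection of $a$ onto a line or a plane has density at most $C$.

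\begin{lemma}[Local limit in a delocalized plane]\label{lem:local}
If $e_1,e_2$ are orthonormal and $\|e_1\|_\infty+\|e_2\|_\infty\to0$, then the density of $(\langle a,e_1\rangle,\langle a,e_2\rangle)$ converges uniformly to the standard Gaussian density on $\R^2$.
\end{lemma}

\begin{proof}
The vector is $\sum_j\xi_jb_j$, where $b_j\in\R^2$, $\sum_jb_jb_j^{\mathsf T}=I_2$ and $\max_j\|b_j\|_2\to0$. A random partition splits the indices into three groups, each with $\sum b_jb_j^{\mathsf T}\succeq I_2/4$. The first two partial sums have bounded densities, so their characteristic functions are bounded in $L^2$.

Since $\xi$ has a density, $|\Ee e^{is\xi}|\le e^{-c\min\{s^2,1\}}$. So, for fixed $R$ and large $m$, the third characteristic function is at most $e^{-cR^2/4}$ outside the disc of radius $R$. By the Cauchy--Schwarz inequality, the modulus of the product of the three has integral at most $Ce^{-cR^2/4}$ there. Inside the disc use (F2). Fourier inversion completes the proof.
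\end{proof}

\begin{lemma}[One probe suffices]\label{lem:probe}
Fix $M,b>0$. Let $(w_S,z_S)_{S\in\cU}$ be deterministic, with $|w_S|\le M$, $z_S\in\cD$, and $\|z_S\pm z_{S'}\|_2\ge b$ for $S\ne S'$. If $\varepsilon_m\to0$ and $\varepsilon_m|\cU|\to\infty$, then
\[
\Pp\{0<w_S+\langle a,z_S\rangle<\varepsilon_m\text{ for some }S\in\cU\}\longrightarrow1 .
\]
\end{lemma}

\begin{proof}
Fix a small $\sigma>0$. Let $\Gamma$ be the average of $z_Sz_S^{\mathsf T}$, and let $\Pi$ be its spectral projection onto the eigenvalues above $\sigma^2$. The rank of $\Pi$ is at most $\sigma^{-2}$. A unit vector in its range has the form $\Gamma v$ with $\|v\|_2\le\sigma^{-2}$, so its sup-norm is at most $\eta/\sigma^2$.

Put $z_S^\perp:=z_S-\Pi z_S$ and $s_S:=\|z_S^\perp\|_2$. The vectors $\Pi z_S$ with $s_S<b/4$ are $b/2$-separated, so their number is bounded. Discard these $S$. The average of $\langle z_S^\perp,z_{S'}^\perp\rangle^2$ over the remaining pairs is at most $2\sigma^2$. Define
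\[
Y_S:=\varepsilon_m^{-1}\1_{\{0<w_S+\langle a,z_S\rangle<\varepsilon_m\}},
\qquad
\bar Y_S:=\frac1{s_S}\varphi\Bigl(\frac{w_S+\langle a,\Pi z_S\rangle}{s_S}\Bigr).
\]
We claim that, uniformly over $S\ne S'$,
\begin{equation}\label{eq:cov}
\Ee(Y_S-\bar Y_S)(Y_{S'}-\bar Y_{S'})\le C_b|\langle z_S^\perp,z_{S'}^\perp\rangle|+o(1),
\end{equation}
where $C_b$ depends only on $b$.

Suppose first that $a$ is Gaussian. By separation, the left side is bounded in terms of $b$. So we may assume $|\langle z_S^\perp,z_{S'}^\perp\rangle|\le b^2/32$. Given $\Pi a$, the mean of $Y_S$ is $\bar Y_S+o(1)$. The conditional joint density of the two linear forms differs from the product of its marginals by at most $C_b|\langle z_S^\perp,z_{S'}^\perp\rangle|$. This proves \eqref{eq:cov} in the Gaussian case.

For general $a$, expand the product. By Lemma~\ref{lem:local} and (F2), the terms $\Ee Y_SY_{S'}$ and $\Ee\bar Y_S\bar Y_{S'}$ differ from their Gaussian values by $o(1)$. For $\Ee Y_S\bar Y_{S'}$, apply Lemma~\ref{lem:local} in $\spn(z_S,\Pi z_{S'})$, or in $\spn(z_S,z_{S'})$ if $\Pi z_{S'}=0$. The unit vectors of this plane have sup-norm $o(1)$, by separation and because $s_S\ge b/4$. Integrating over a large bounded region shows that this term is at least its Gaussian value minus $o(1)$. The mixed terms enter with a minus sign, so \eqref{eq:cov} follows.

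Let $Y$ and $\bar Y$ be the averages over $S$. The diagonal terms contribute $O(1/(\varepsilon_m|\cU|))$, so $\Ee(Y-\bar Y)^2\le2C_b\sigma+o(1)$. By Markov's inequality, with probability at least $1-2/L^2$, at least half of the $S$ have $|\langle a,\Pi z_S\rangle|\le L$. In that case $\bar Y\ge c_L>0$, where $c_L$ does not depend on $\sigma$. Therefore
\[
\limsup\Pp\{Y=0\}\le2/L^2+2C_b\sigma/c_L^2 .
\]
Let $\sigma\to0$ and then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fw}]
The polytope is almost surely simplicial. By Proposition~\ref{prop:reduction}, it suffices to treat $\vf(P)$. Let $P^{(i)}$ be the convex hull of the rows other than $a_i$.

We first bound $\vf(P)$ from below. A facet of $P$ that misses $a_i$ is a facet of $P^{(i)}$. Deleting a row preserves admissibility. So, by Proposition~\ref{prop:upper} and a union bound, with probability tending to one every $P^{(i)}$ has at most $e^{(\Psi+\zeta)m}$ facets. Given the other rows, $a_i$ lies within $e^{-(\Psi+2\zeta)m}$ of a fixed hyperplane with probability at most $Ce^{-(\Psi+2\zeta)m}$. Hence
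\[
\Pp\{\vf(P)<e^{-(\Psi+2\zeta)m}\}\le CNe^{-\zeta m}+o(1).
\]

For the upper bound, let $0<\zeta<\Psi/4$, and use $a:=a_N$ as a probe. We apply the earlier results, with the same notation, to the first $N-1$ rows. Choose $\delta$ so that $[N]$ has at most $e^{\zeta m}$ subsets of size at most $3\delta N$. With probability tending to one, $P^{(N)}$ has at least $e^{(\Psi-\zeta)m}$ facets, there is an admissible $J_0$, and the conclusions of Lemmas~\ref{lem:profile} and~\ref{lem:regular} hold.

As in Section~\ref{sec:upper}, discard the $e^{o(m)}$ facets with $\tau_{r_1}(z)=0$. At the cost of another factor $e^{o(m)}$, keep only facets that have the same set $J$ in Lemma~\ref{lem:profile}, with $r=r_1$. By (P2), each remaining facet $S$ is cut out by an affine function
\[
\ell_S(a)=t_S+\langle a_J,u_S\rangle+\langle a_{J^c},z_S\rangle,\qquad z_S\in\cD,
\]
that is nonnegative on $P^{(N)}$. The first inequality of \eqref{eq:profile} and the density bound give $\|u_S\|_2\le C$. Chebyshev's inequality then gives $|t_S|\le C$.

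Next we separate the vectors $z_S$. Fix $S$ and consider the sets
\[
\{i:\ |w_i+(X_Jz_S)_i|\le\varepsilon/2\},\qquad w\in W_J .
\]
By Lemma~\ref{lem:patterns}, applied to $W_J+\R X_Jz_S$, there are $e^{o(m)}$ of them. Each has at most $m+\delta N$ elements, by (R3) and $\tau(z_S)\ge1/2$. Put $b:=\varepsilon\sqrt\delta/(2C_0)$. If $\|z_S\pm z_{S'}\|_2<b$ for one of the signs, then by (R1) all but $\delta N$ of the $m$ indices of $S'$ lie in one of these sets. So $S'$ differs from that set in at most $3\delta N$ indices, and there are at most $e^{\zeta m+o(m)}$ such $S'$. A greedy selection gives a $b$-separated family of at least $e^{(\Psi-3\zeta)m}$ facets.

With probability at least $1-C/M^2$ over $a_J$, at least half of this family has $|t_S+\langle a_J,u_S\rangle|\le M$. Apply Lemma~\ref{lem:probe} to $a_{J^c}$, with $\varepsilon_m:=e^{-(\Psi-4\zeta)m}$, and then let $M\to\infty$. With probability tending to one, some $S$ satisfies $0<\ell_S(a)<\varepsilon_m$. This $S$ is still a facet of $P$. The gradient of $\ell_S$ has norm at least one, so $a$ lies within $\varepsilon_m$ of its hyperplane.

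It remains to check that $a$ is a vertex. With probability tending to one, $\|a\|_2^2\ge m/2$. Given such an $a$, (F1) gives $\Pp\{\langle a_i,a\rangle\ge\|a\|_2^2\}=o(1/m)$ for each $i<N$. So, with probability tending to one, $a$ is a vertex and $\vf(P)\le e^{-(\Psi-4\zeta)m}$. Since $\zeta$ is arbitrary, the theorem follows.
\end{proof}

\section{Further questions}

It is natural to expect that Theorem~\ref{thm:fw} also holds for random $0/1$-polytopes. Theorem~\ref{thm:main} supplies the facet count. What is missing is arithmetic information about facet normals, strong enough to replace the density estimates at the scale $e^{-\Psi(\gamma,1)m}$.

One may also ask how fast $N/m$ can grow before the facet count starts to depend on the entry law. Our comparison loses a factor $e^{o(N)}$, so it gives no such rate.

\end{document}
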